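\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\bA}{\mathbf A}
\newcommand{\con}{\overline{\mathrm{con}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Block determinant inequalities and linear rank inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chan, Guo and Yeung showed that rank functions of real subspaces are limits of rescaled Gaussian entropy functions. We prove a converse. A product of powers of block principal minors is bounded away from zero on real positive definite matrices, for each choice of block sizes, if and only if its exponents form a balanced linear rank inequality over the reals. In fact, for a fixed number $n$ of blocks, every Gaussian entropy function of total dimension $d$ lies within $2^{O(d^2\log d)}$ of the closed cone generated by real subspace rank functions and modular functions. For $n=4,5$ the largest distance is $\Theta(d)$. For large $n$ it is not even polynomial: for every $\gamma<1/2$ we construct a balanced linear rank inequality, valid over every field, which Gaussian vectors violate by $2^{d^\gamma}$ bits for all large $d$. For $\gamma=1/3$, $160$ variables suffice. The best constant in the corresponding determinant inequality is positive, but doubly exponentially small in a power of $d$.
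\end{abstract}

\section{Introduction}

Let $K$ be a real positive definite matrix of order $d$ whose rows and columns are divided in the same way into $n$ nonempty blocks, indexed by $\N=\{1,\ldots,n\}$. For $\alpha\subseteq\N$, write $|K_\alpha|$ for the principal minor formed by the blocks in $\alpha$. We study inequalities
\begin{align}\label{eq:det}
\prod_{\emptyset\ne\alpha\subseteq\N}|K_\alpha|^{c_\alpha}\ge\kappa,
\end{align}
where $\kappa>0$ may depend on the exponents and the block sizes, but not on the entries of $K$. Two examples are the following.
\begin{enumerate}
\item The Koteljanskii inequality
\[
|K_\alpha|\,|K_\beta|\ge|K_{\alpha\cup\beta}|\,|K_{\alpha\cap\beta}|,\qquad |K_\emptyset|=1.
\]
\item The determinantal Ingleton inequality for $4\times4$ matrices
\[
|K_{12}|\,|K_{13}|\,|K_{14}|\,|K_{23}|\,|K_{24}|\ge\tfrac{16}{27}\,|K_1|\,|K_2|\,|K_{34}|\,|K_{123}|\,|K_{124}|.
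\]
\end{enumerate}
The first is an information inequality applied to Gaussian vectors, as in \cite{CT}. The second is not. Hall and Johnson \cite{HJ} proved it with the constant $1/4$, and the sharp constant is due to Boege and Bouthat \cite{BB} and to Sendov \cite{Sendov}. In both examples, however, the exponents are the coefficients of an inequality for dimensions of sums of subspaces \cite{Ingleton}. Such inequalities are called \emph{linear rank inequalities}.

The problem of finding all inequalities \eqref{eq:det} with scalar blocks goes back to Johnson and Barrett \cite{JB}, and was solved for $n=4$ in \cite{HJ}. Al Ahmadieh, Rinc\'on, Vinzant and Yu \cite{ARVY} described the possible growth rates of the principal minors of a matrix of fixed order by means of the tropical flag variety. Chan, Guo and Yeung \cite{CGY} showed that every rank function of real subspaces is a limit of rescaled Gaussian entropy functions, and proposed using results on subspaces to characterise Gaussian functions. Their theorem gives an inner bound, so it can only be used to disprove determinant inequalities.

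In this paper we prove the converse. The exponents for which \eqref{eq:det} holds for every choice of block sizes are exactly the balanced linear rank inequalities over $\R$. The same description applies to entropies of log-concave vectors and to volumes of coordinate projections of convex bodies.

We then ask how many bits are lost in passing from subspaces to Gaussian vectors. The constant gap between linear deterministic and Gaussian relay networks \cite{ADT} suggests a bounded loss per real dimension. We prove this for $n\le5$. For $n\ge160$ it fails: a single linear rank inequality can be violated by $2^{d^{1/3}}$ bits for all large $d$. Since the loss is at most $2^{O(d^2\log d)}$, its growth for such $n$ is $2^{d^{\Theta(1)}}$.

\section{Framework and main results}

Logarithms are to base 2. A \emph{rank function} is a real function $g$ on the subsets of $\N$ with $g(\emptyset)=0$. Distances are measured in the norm $\|g\|=\max_\alpha|g(\alpha)|$. We write
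\[
g(\alpha\mid\beta)=g(\alpha\cup\beta)-g(\beta),\qquad
I_g(\alpha;\beta\mid\eta)=g(\alpha\mid\eta)-g(\alpha\mid\beta\cup\eta),
\]
and omit $\eta$ when it is empty. The closed convex cone generated by a set is denoted by $\con(\cdot)$.

\begin{definition}[Gaussian functions]
The \emph{Gaussian function} of $K$ is $g_K(\alpha)=\frac12\log|K_\alpha|$. It is the differential entropy function of $n$ Gaussian vectors with joint covariance $K/(2\pi e)$.
\end{definition}

\begin{definition}[Representable functions]
A rank function $g$ is \emph{representable} over a field $\F$ if $g(\alpha)=\dim\sum_{i\in\alpha}V_i$ for some subspaces $V_1,\ldots,V_n$ of a finite-dimensional $\F$-space. The set of functions representable over $\R$ is $\Omega_n$.
\end{definition}

As in \cite{CGY}, let $\phi_i(\alpha)=-1$ if $i\in\alpha$, and $\phi_i(\alpha)=0$ otherwise. Linear combinations of the $\phi_i$ are called \emph{modular}. The inner bound of \cite{CGY} for Gaussian vectors is
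\[
\Lambda_n=\con(\Omega_n,\phi_1,\ldots,\phi_n).
\]
Since $-\phi_i\in\Omega_n$, this cone is invariant under adding any modular function.

For a linear form $\Phi(g)=\sum_{\alpha\neq\emptyset}c_\alpha g(\alpha)$, put $\|\Phi\|_1=\sum|c_\alpha|$. The form is \emph{balanced} if $\Phi(\phi_i)=0$ for all $i$. It is a \emph{linear rank inequality over $\F$} if it is nonnegative on all functions representable over $\F$. Thus $\Phi$ is nonnegative on $\Lambda_n$ exactly when it is a balanced linear rank inequality over $\R$.

\begin{thm}[Characterisation]\label{thm:char}
For real numbers $c_\alpha$, the following are equivalent.
\begin{enumerate}
\item[(i)] For each choice of block sizes, there is $\kappa>0$ such that \eqref{eq:det} holds for all real positive definite $K$ with those block sizes.
\item[(ii)] The form $\Phi(g)=\sum c_\alpha g(\alpha)$ is a balanced linear rank inequality over $\R$.
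\end{enumerate}
\end{thm}

The size of $\kappa$ is governed by the following quantity.

\begin{definition}[Gap]
For $d\ge\max(n,2)$, let $\Delta_n(d)$ be the supremum of $\dist(g_K,\Lambda_n)$ over all $K$ with $n$ blocks and order at most $d$.
\end{definition}

If $\Phi$ is nonnegative on $\Lambda_n$ and $K$ has order at most $d$, then
\begin{align}\label{eq:loss}
\Phi(g_K)\ge-\|\Phi\|_1\,\Delta_n(d).
\end{align}
Deleting the last element maps $\Lambda_{n+1}$ into $\Lambda_n$. By adjoining an independent scalar variable we therefore get
\begin{align}\label{eq:mono}
\Delta_n(d)\le\Delta_{n+1}(d+1).
\end{align}

\begin{thm}[Growth of the gap]\label{thm:gap}
\mbox{}
\begin{enumerate}
\item[(a)] For each $n$ there is $C_n$ such that $\Delta_n(d)\le2^{C_nd^2\log d}$.
\item[(b)] If $n\le3$, then $\Delta_n(d)=0$. If $n=4$ or $5$, then $\Delta_n(d)=\Theta(d)$.
\item[(c)] For each $0<\gamma<1/2$ there are an integer $n_\gamma$ and a balanced form $\Phi$ on $n_\gamma$ variables, with integer coefficients, which is a linear rank inequality over every field and has the following property. For every sufficiently large $d$, some $K$ of order at most $d$ satisfies
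\[
\Phi(g_K)\le-2^{d^\gamma}.
\]
Moreover, for each $n\ge n_\gamma$ we have $\Delta_n(d)\ge2^{d^\gamma}$ for all sufficiently large $d$. One may take $n_{1/3}=160$.
\end{enumerate}
\end{thm}

The three parts are proved in Sections \ref{sec:upper}, \ref{sec:five} and \ref{sec:lower}. Part (a) implies the characterisation.

\begin{IEEEproof}[Proof of Theorem \ref{thm:char}]
If (ii) holds, then by \eqref{eq:loss} and Theorem \ref{thm:gap}(a) we may take $\kappa=2^{-2\|\Phi\|_1\Delta_n(d)}>0$.

The other direction is the argument of \cite{CGY}. Assume (i). Rescaling the $i$th block adds an arbitrary multiple of $\phi_i$ to $g_K$, so $\Phi$ is balanced. Let $g$ be represented by the row spaces of the block rows of a real matrix $A$. For $K=I+\lambda^2AA^\top$ we have $g_K=(\log\lambda)g+O(1)$ as $\lambda\to\infty$. Hence $\Phi(g)\ge0$.
\end{IEEEproof}

For five blocks, Theorem \ref{thm:char} turns the list of Dougherty, Freiling and Zeger \cite{DFZ} into a complete finite description of the inequalities \eqref{eq:det} that hold for all block sizes. The theorem also extends beyond Gaussian vectors.

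\begin{cor}[Log-concave vectors and convex bodies]
The conditions of Theorem \ref{thm:char} are equivalent to each of the following.
\begin{enumerate}
\item[(iii)] For all $d_1,\ldots,d_n$, the sum $\sum c_\alpha h(X_\alpha)$ is bounded below over random vectors with a log-concave density on $\R^{d_1}\times\cdots\times\R^{d_n}$.
\item[(iv)] For all $d_1,\ldots,d_n$, the product $\prod\vol(C_\alpha)^{c_\alpha}$ is bounded away from zero over convex bodies $C$ in this space, where $C_\alpha$ is the projection onto the factors in $\alpha$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
If $X$ is log-concave with covariance $K$, then its marginals are log-concave, and $|h(X_\alpha)-g_K(\alpha)|$ is bounded in terms of the dimension alone \cite{BM}. By John's theorem, a translate of $C$ lies between an ellipsoid $E=\{x:x^\top K^{-1}x\le1\}$ and $dE$. The volume of $E_\alpha$ is $|K_\alpha|^{1/2}$ times that of a unit ball. Hence $|\log\vol(C_\alpha)-g_K(\alpha)|$ is also bounded in terms of $d$. In both cases every $K$ occurs.
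\end{IEEEproof}

\section{An upper bound}\label{sec:upper}

Fix block sizes $d_1,\ldots,d_n$ with sum at most $d$, and put $d_\alpha=\sum_{i\in\alpha}d_i$ and $m=2^n-1$. Let
\[
\cS=\{(|K_\alpha|)_{\alpha\ne\emptyset}:K\text{ positive definite}\}\subseteq\R_{>0}^m .
\]
This set is semialgebraic and contains $\mathbf 1=(1,\ldots,1)$.

It is also closed in $\R^m_{>0}$. Indeed, a block diagonal congruence whose blocks have determinant one makes every $K_i$ a multiple of the identity without changing any $|K_\alpha|$. If a sequence in $\cS$ converges in $\R_{>0}^m$, the matrices so normalised are bounded. Any of their limit points is positive semidefinite with positive determinant.

A \emph{curve} in a subset of $\R_{>0}^m$ is a semialgebraic map $t\mapsto x(t)$ into that set, defined for large $t$. Its coordinates satisfy $x_i(t)\sim a_it^{w_i}$ with $a_i>0$ and $w_i$ rational. We call $w$ the \emph{exponent} of the curve. For this and other basic facts about semialgebraic sets, see \cite{BCR}.

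Exponents of principal minors have been studied in \cite{HJ,ARVY}, and a related entropy function of lattices in \cite{EM}. The next lemma identifies them with ranks of ordinary real subspaces, up to scaling and a modular term.

\begin{lemma}[Exponents are representable]\label{lem:curve}
The exponent of every curve in $\cS$ belongs to $\Lambda_n$.
\end{lemma}
\begin{IEEEproof}
By semialgebraic choice, there is an invertible semialgebraic matrix $B(t)$ such that $x_\alpha(t)=|B_\alpha B_\alpha^\top|$, where $B_\alpha$ consists of the block rows in $\alpha$. After substituting $t=s^{-q}$ for a suitable positive integer $q$, the entries of $B$ are real Laurent series in $s$. Multiplying $B$ by a power of $s$ changes $w$ by a modular function. So we may assume that the entries lie in $\mathcal O=\R[[s]]$.

Let $s^{e_1},\ldots,s^{e_{d_\alpha}}$ be the diagonal entries of the Smith form of $B_\alpha$ over $\mathcal O$, and put $e(\alpha)=\sum_je_j$. This is the least order of vanishing of a maximal minor of $B_\alpha$. By the Cauchy--Binet formula, $x_\alpha$ is the sum of the squares of these minors. Leading terms cannot cancel, so $w_\alpha=-2e(\alpha)/q$.

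Take an integer $r\ge\max_\alpha e(\alpha)$. Let $V_i$ be the submodule of $(\mathcal O/s^r\mathcal O)^{d_\N}$ generated by the rows of $B_i$, regarded as a real vector space. The sum of the $V_i$ with $i\in\alpha$ is generated by the rows of $B_\alpha$. The Smith form gives
\[
\dim_\R\sum_{i\in\alpha}V_i=\sum_j(r-e_j)=rd_\alpha-e(\alpha).
\]
As $\alpha\mapsto d_\alpha$ is modular, $-e\in\Lambda_n$.
\end{IEEEproof}

It is known that the exponents of a semialgebraic set are the rational points of a polyhedral fan \cite{Ale}. We need a quantitative statement about the cone they generate.

Say that a formula has \emph{complexity} at most $H\ge2$ if it involves at most $H$ real polynomials, each of degree at most $H$. It has \emph{integer complexity} at most $H$ if, in addition, the coefficients are integers of at most $H$ bits. The complexity of a set refers to a quantifier-free description. We use two standard results \cite[Chs.~11 and 14]{BPR}.
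\begin{itemize}
\item \emph{Elimination.} Eliminating one block of $k$ quantifiers from a formula of complexity $H$ with $\ell\ge1$ free variables gives complexity $H^{O(k\ell)}$. The same holds for integer complexity.
\item \emph{Cylindrical decomposition.} In a fixed number of variables, a set of complexity $H$ is a finite union of cylindrical cells of complexity $H^{O(1)}$.
\end{itemize}
In the rest of this section, implied constants depend only on $m$. We begin with a form of Hoffman's bound \cite{Hoffman}.

\begin{lemma}\label{lem:hoffman}
Let $\mathcal F\subset\mathbb Z^m$ consist of vectors with entries of absolute value at most $H$, and let $B\ge0$. If $c\cdot y\ge-B$ for all $c\in\mathcal F$, then $y$ is within $H^{O(1)}B$ of the cone $\{p:c\cdot p\ge0\text{ for all }c\in\mathcal F\}$.
\end{lemma}
\begin{IEEEproof}
Let $p$ be the point of the cone nearest to $y$ in the Euclidean norm $|\cdot|$. Then $p-y=\sum\lambda_cc$, where $\lambda_c\ge0$ and the sum is over linearly independent $c\in\mathcal F$ with $c\cdot p=0$. Cramer's rule gives $\sum\lambda_c\le H^{O(1)}|p-y|$. Finally,
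\[
|p-y|^2=-\sum\lambda_c\,c\cdot y\le B\sum\lambda_c,
\]
and the lemma follows.
\end{IEEEproof}

\begin{proposition}[Distance to the cone of exponents]\label{prop:effective}
Let $\cS$ be any relatively closed subset of $\R_{>0}^m$ that contains $\mathbf 1$ and has integer complexity at most $H$. There is a finite set $W$ of exponents of curves in $\cS$ such that
\[
\dist(\log x,\con(W))\le H^{O(1)}\qquad\text{for all }x\in\cS.
\]
\end{proposition}
\begin{IEEEproof}
For $t\ge1$, the set $\cS_t=\cS\cap[1/t,t]^m$ is compact and nonempty.

\emph{Step 1.} We find $H_1=H^{O(1)}$ with the following property. For each $c\in\R^m$, there is a curve $x(t)\in\cS_t$ that minimises $c\cdot\log x$ on $\cS_t$ for an unbounded set of $t$, and whose exponent has all denominators at most $H_1$. It is essential that $H_1$ does not depend on $c$.

Call $v$ tangent to $\cS_t$ at $x$ if for every $\varepsilon>0$ there are $y\in\cS_t$ and $0<u<\varepsilon$ with $|y-x-uv|\le\varepsilon u$. Let $\cZ$ be the set of pairs $(t,x)$ such that $t\geq1$, $x\in\cS_t$ and
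\[
\sum_ic_iv_i/x_i\ge0\quad\text{for every $v$ tangent to $\cS_t$ at $x$}.
\]
After clearing denominators, this is a formula in $O(1)$ variables in which $c$ occurs only among the coefficients. So $\cZ$ has complexity $H^{O(1)}$, uniformly in $c$.

The fibre $\cZ_t$ contains every minimiser. Consider a semialgebraic path in $\cZ_t$. At all but finitely many points, its velocity exists, and both the velocity and its negative are tangent to $\cS_t$. Hence $c\cdot\log x$ is constant along the path.

Decompose $\cZ$ cylindrically, with $t$ as the first coordinate. Some cell $\cZ'$ contains a minimiser for an unbounded set of $t$. Its fibres are nonempty for all large $t$ and are connected by semialgebraic paths. Thus a fibre containing one minimiser consists entirely of minimisers.

Choose $x(t)\in\cZ'_t$ one coordinate at a time. Given the preceding coordinates, the possible values of the next form a point or a bounded interval, and we take the midpoint. By elimination, the graph of each $x_i(t)$ has complexity $H^{O(1)}$. It has empty interior, so the product $p(t,x_i)$ of the nonzero polynomials describing it vanishes on it. Let $H_1=H^{O(1)}$ bound the degree of $p$. Two distinct monomials of $p$ must have the same order of growth along the curve. Therefore $w_i$ has denominator at most $H_1$. Also $|w_i|\le1$, because $x(t)\in\cS_t$.

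\emph{Step 2.} Let $W$ consist of all exponents of curves in $\cS$ that lie in $[-1,1]^m$ and have denominators at most $H_1$. This is a finite set containing $0$.

Suppose that $c\cdot w\ge0$ for all $w\in W$. The minimum of $c\cdot\log x$ on $\cS_t$ is nonincreasing in $t$. By Step 1, for an unbounded set of $t$ it equals $(c\cdot w)\log t$ plus a bounded function of $t$, for one $w\in W$. Hence $c\cdot\log x$ is bounded below on $\cS$.

\emph{Step 3.} The cone $\con(W)$ is generated by integer vectors with entries of size at most $H_1^m$. By Cramer's rule, it is defined by inequalities $c\cdot y\ge0$, $c\in\mathcal F$, with integer coefficients of size $H^{O(1)}$.

For $c\in\mathcal F$, the set $\{\prod_ix_i^{c_i}:x\in\cS\}\subseteq\R$ has integer complexity $H^{O(1)}$. Its infimum is positive by Step 2. Being a boundary point, the infimum is a root of a nonzero integer polynomial whose coefficients have $H^{O(1)}$ bits. By Cauchy's root bound it is at least $2^{-H^{O(1)}}$. Thus $c\cdot\log x\ge-H^{O(1)}$ for all $x\in\cS$ and $c\in\mathcal F$. Lemma \ref{lem:hoffman} completes the proof.
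\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gap}(a)]
The set $\cS$ of block minors is defined by quantifying over at most $d^2$ entries of $K$. The conditions are the positivity of the leading principal minors and the $m$ equations $x_\alpha=|K_\alpha|$. By elimination, $\cS$ has integer complexity $d^{O(d^2)}$. Since $\log x=2g_K$, the result follows from Proposition \ref{prop:effective} and Lemma \ref{lem:curve}.
\end{IEEEproof}

\section{A linear bound for five blocks}\label{sec:five}

Multiplying $K$ by a positive scalar does not change $\dist(g_K,\Lambda_n)$. So we may assume that $K=I+AA^\top$, where $A$ is a $d\times d$ matrix with block rows $A_i$. With $G_i=A_i^\top A_i$, we have
\begin{align}\label{eq:forms}
g_K(\alpha)=\tfrac12\log\Big|I+\sum_{i\in\alpha}G_i\Big|.
\end{align}
For any positive semidefinite matrices $G_i$, the right side is monotone. It is also a Gaussian function, and hence submodular. Thus it satisfies all Shannon inequalities.

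An additional element $z$ is a \emph{common information} of $\alpha$ and $\beta$ if
\begin{align}\label{eq:ci}
g(z\mid\alpha),\qquad g(z\mid\beta),\qquad g(z)-I_g(\alpha;\beta)
\end{align}
all vanish. For subspaces one takes an intersection. For Gaussian functions, the parallel sum of two matrices is an approximate substitute.

\begin{lemma}[Approximate common information]\label{lem:ci}
Let $g$ have the form \eqref{eq:forms} with $d\times d$ matrices. For any $\alpha,\beta$, one can adjoin a positive semidefinite $d\times d$ matrix $G_z$ so that the three quantities \eqref{eq:ci} have absolute value at most $d$.
\end{lemma}
\begin{IEEEproof}
Put $M_\alpha=I+\sum_{i\in\alpha}G_i$ and $G_z=(M_\alpha^{-1}+M_\beta^{-1})^{-1}$. Since $G_z\preceq M_\alpha$, we have $0\le g(z\mid\alpha)\le d/2$, and similarly for $\beta$. Since $M_\alpha+M_\beta\preceq2M_{\alpha\cup\beta}$,
\[
|I+G_z|\ge|G_z|=\frac{|M_\alpha||M_\beta|}{|M_\alpha+M_\beta|}\ge2^{-d}\frac{|M_\alpha||M_\beta|}{|M_{\alpha\cup\beta}|}.
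\]
Hence $g(z)\ge I_g(\alpha;\beta)-d/2$. The remaining bound follows from the Shannon inequality $g(z)\le I_g(\alpha;\beta)+g(z\mid\alpha)+g(z\mid\beta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gap}(b)]
For $n\le3$, the Shannon inequalities define $\con(\Omega_n)$; see the proof of \cite[Proposition 1]{CGY}. Hence $\Delta_n(d)=0$.

For $n=5$ we use the following result of \cite[Sections 2--4]{DFZ}. The cone $\con(\Omega_5)$ is defined by finitely many integer inequalities, each of which follows from the Shannon inequalities after finitely many common informations are adjoined.

By Farkas' lemma, each of these inequalities is a nonnegative combination of Shannon inequalities on the enlarged ground set, plus a linear combination of quantities \eqref{eq:ci}. By Lemma \ref{lem:ci}, a function \eqref{eq:forms} violates it by at most $O(d)$. Lemma \ref{lem:hoffman} gives $\Delta_5(d)=O(d)$.

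In the other direction, the Ingleton inequality is balanced and is violated by some $4\times4$ positive definite matrix \cite{HJ,SH}. Taking $\lfloor d/4\rfloor$ independent copies multiplies the violation by $\lfloor d/4\rfloor$. By \eqref{eq:loss}, $\Delta_4(d)$ is at least a positive multiple of $d$. Now apply \eqref{eq:mono}.
\end{IEEEproof}

\section{A lower bound}\label{sec:lower}

The idea of the construction is as follows. We write down matrix equations for a process that starts with the number $1/2$, squares it repeatedly, and can stop only when it reaches zero. From time to time the process also makes independent copies of its state. In exact arithmetic it never stops, so it cannot start in a finite-dimensional space. This gives a rank inequality. In the presence of Gaussian noise, the process can stop as soon as the number falls below the noise level.

Three ingredients come from earlier work. Repeated squaring is a standard source of doubly exponential numbers; see, for example, \cite{GPS}. Making a quantity grow geometrically, so that it outweighs accumulated errors, is the device by which Chen \cite{Chen} obtains unconditional inequalities from nonterminating computations. Chen credits subspace doubling to Sun, who proved that linear rank cones in at least $20$ variables are not polyhedral \cite{Sun}. Finally, we pass from matrices to subspaces by von Staudt's construction, whose matrix and approximate forms appear in \cite{KPY,KY}.

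Fix an integer $b\ge2$ and put $k=b+1$. In this section, implied constants depend only on $b$. In particular, they do not depend on the field.

Consider the $7+2k$ noncommuting variables $X,T,L,P,S,R,Q,B_1,\ldots,B_k,C_1,\ldots,C_k$ and the relations
\begin{align}
&2XP=P,\qquad TP=P,\qquad LP=P,\label{eq:start}\\
&XS=SX^2,\qquad TS=ST+S,\qquad LS=SL,\qquad RS=X,\label{eq:step}\\
&XB_i=B_iX,\qquad TB_i=B_iT,\qquad LB_i=B_i(bL),\label{eq:branch}\\
&C_iB_i+QT=1+QL,\qquad C_iB_{i'}=0\quad(i\ne i').\label{eq:indep}
\end{align}
Here $X$ holds the number being squared, $T$ is the clock, and $L$ holds the next time at which copies are made.

\begin{proposition}[A rank inequality for matrices]\label{prop:matrix}
Substitute $D\times D$ matrices over any field for the variables. Let $e$ be the sum of $\rank(p-q)$ over all relations $p=q$ in \eqref{eq:start}--\eqref{eq:indep}. Then
\[
\rank P\le(b+2)e.
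\]
\end{proposition}
\begin{IEEEproof}
Let $U$ be the intersection of the kernels of the matrices $p-q$, acting on column vectors. It has codimension at most $e$. For integers $t\ge1$ and $j\ge0$, put $a_t=2^{2^{t-1}}$ and
\[
E(t,j)=\{v:\ a_tXv=v,\ \ Tv=tv,\ \ Lv=b^jv\}.
\]
By \eqref{eq:start}, $PU\subseteq E(1,0)$. So $\dim E(1,0)\ge\rank P-e$.

Let $v\in E(t,j)\cap U$. Since $a_{t+1}=a_t^2$, the first three relations in \eqref{eq:step} give $Sv\in E(t+1,j)$. The fourth gives $a_tRSv=v$. Therefore
\[
\dim E(t+1,j)\ge\dim E(t,j)-e.
\]

Next let $v\in E(b^j,j)\cap U$. By \eqref{eq:branch}, $B_iv\in E(b^j,j+1)$. Since $Tv=Lv$, the relations \eqref{eq:indep} give $C_iB_iv=v$ and $C_iB_{i'}v=0$ for $i\ne i'$. Thus $(v_1,\ldots,v_k)\mapsto\sum_iB_iv_i$ is injective on $(E(b^j,j)\cap U)^k$, and
\[
\dim E(b^j,j+1)\ge k\,(\dim E(b^j,j)-e).
\]

With $\mu_j=\dim E(b^j,j)$, these estimates yield
\[
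\mu_{j+1}\ge k\mu_j-\big(k+(b-1)b^j\big)e.
\]
Divide by $k^{j+1}$ and sum over $j\ge0$. As $\mu_j\le D$, we have $\mu_j/k^j\to0$, and hence
\[
\mu_0\le e\sum_{j\ge0}\frac{k+(b-1)b^j}{k^{j+1}}=\Big(b+\frac1b\Big)e.
\]
The proposition follows from $\rank P\le\mu_0+e$.
\end{IEEEproof}

In particular, every exact solution has $P=0$. There are nevertheless extremely accurate approximate solutions with $P\ne0$.

\begin{lemma}[Approximate solutions]\label{lem:near}
For each integer $J\ge2$, put $\lambda=2^{2^{b^J-2}}$. There are real matrices of order $D\le2(bk)^J$, all of operator norm at most $b^J$, with the following properties. The matrix $P$ is an orthogonal projection of rank one, the operator norm of $RS-X$ is $1/\lambda$, and all other relations hold exactly.
\end{lemma}
\begin{IEEEproof}
Let $\tau=b^J-1$, so that $\lambda=a_\tau$. Take an orthonormal basis $v_{t,w}$, where $1\le t\le\tau$ and $w$ is a word of length $|w|\le J$ over $\{1,\ldots,k\}$. It has at most $2(bk)^J$ elements. Define
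\begin{gather*}
Xv_{t,w}=a_t^{-1}v_{t,w},\qquad Tv_{t,w}=tv_{t,w},\qquad Lv_{t,w}=b^{|w|}v_{t,w},\\
Sv_{t,w}=v_{t+1,w},\qquad B_iv_{t,w}=v_{t,wi},
\end{gather*}
where a vector with an index out of range is zero. Put $R=XS^\top$ and $C_i=B_i^\top$. Let $P$ project onto $v_{1,\emptyset}$. Finally, let $Qv_{t,w}=(t-b^J)^{-1}v_{t,w}$ if $|w|=J$, and $Qv_{t,w}=0$ otherwise.

The relations \eqref{eq:start}, \eqref{eq:branch} and the first three in \eqref{eq:step} hold on every basis vector. The matrix $C_iB_i$ projects onto the vectors with $|w|<J$, while $Q(T-L)$ projects onto those with $|w|=J$. Different $B_i$ have orthogonal ranges. This proves \eqref{eq:indep}. Lastly, $RS-X$ vanishes on $v_{t,w}$ for $t<\tau$, and multiplies $v_{\tau,w}$ by $-1/a_\tau$.
\end{IEEEproof}

We now turn Proposition \ref{prop:matrix} into an inequality for arbitrary subspaces. Let $\cR$ be the ring of integer polynomials in our noncommuting variables. We will construct a finite list of rows in $\cR^3$, whose positions form the ground set $\N$. Write
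\[
u_1=(1,0,0),\quad u_2=(0,1,0),\quad u_3=(0,0,1),\quad y=(0,-1,1),\quad [p]=(-p,0,1),
\]
so that $u_3=[0]$. The \emph{initial rows} are $u_1,u_2,u_3$ and the \emph{graph rows}, namely $y$, $[1]$, and $[x]$ for each variable $x$. The \emph{partner} $r'$ of a graph row $r$ is $u_2$ if $r=y$, and $u_1$ otherwise.

Every further row $r$ is a \emph{meet} of two pairs $(r_1,r_2)$ and $(r_3,r_4)$ of earlier rows, according to one of the following rules.
\[
\begin{array}{c|c|c|c}
&r&r_1,\ r_2&r_3,\ r_4\\ \hline
1&z=(-1,1,0)&[1],\ \ y&u_1,\ \ u_2\\
2&(0,-q,1)&[q],\ \ z&u_2,\ \ u_3\\
3&(-p,1,0)&[p],\ \ y&u_1,\ \ u_2\\
4&[qp]&(-p,1,0),\ \ (0,-q,1)&u_1,\ \ u_3\\
5&(-p,-q,1)&[p],\ \ u_2&(0,-q,1),\ \ u_1\\
6&[p+q]&(-p,-q,1),\ \ z&u_1,\ \ u_3
\end{array}
\]
Each rule has three properties, which can be read from the table.
\begin{itemize}
\item The row $r$ has an entry $1$ and is a left $\cR$-combination of each pair.
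\item Each pair has a $2\times2$ submatrix that is invertible over $\cR$.
\item The four rows $r_1,\ldots,r_4$ generate $\cR^3$ as a left module.
\end{itemize}

Apply rule 1 once. Rules 2, 3, 4 then perform a multiplication, and rules 2, 5, 6 an addition. Use them to obtain $[p]$ and $[q]$ for every relation $p=q$. If this takes $\ell$ operations, the list has $n=6+(7+2k)+3\ell$ rows. For $b=2$, the relations \eqref{eq:start}, \eqref{eq:step}, \eqref{eq:branch} and \eqref{eq:indep} take $4$, $9$, $19$ and $15$ operations respectively. Thus $\ell=47$ and $n=160$.

Let $\bA$ be a substitution of $D\times D$ matrices over $\F$ for the variables. Each row $r$ becomes a $D\times3D$ matrix, with row space $\langle r\rangle\subseteq\F^{3D}$. Let $g_\bA$ be the rank function of these subspaces. The three properties show that $\langle r\rangle$ has dimension $D$, that each pair spans a space of dimension $2D$ containing it, and that the two pairs together span $\F^{3D}$. Hence
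\begin{align}\label{eq:meet}
\langle r\rangle=(\langle r_1\rangle+\langle r_2\rangle)\cap(\langle r_3\rangle+\langle r_4\rangle).
\end{align}
Subtracting one row from the other also gives
\begin{align}\label{eq:diff}
g_\bA([p]\mid[q])=\rank\,(p-q)(\bA).
\end{align}

\begin{definition}[Defect]
The linear form $\delta(g)$ is the sum of the following terms:
\begin{enumerate}
\item $g(u_1)+g(u_2)+g(u_3)-g(u_1,u_2,u_3)$;
\item $g(r\mid r',u_3)+g(u_3\mid r,r')+I_g(r;r')$, for each graph row $r$;
\item $g(r'\mid r,u_3)+I_g(r;u_3)$, for $r=[1]$ and $r=y$;
\item $g(r\mid r_1,r_2)+g(r\mid r_3,r_4)+I_g(r_1,r_2;r_3,r_4\mid r)$, for each meet.
\end{enumerate}
\end{definition}

All these terms are nonnegative on representable functions, and all vanish on $g_\bA$. The next lemma is a quantitative converse.

\begin{lemma}[Approximate coordinates]\label{lem:coord}
If $g$ is representable over $\F$, then $\|g-g_\bA\|=O(\delta(g))$ for some substitution $\bA$ over $\F$ of some order $D\geq0$.
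\end{lemma}
\begin{IEEEproof}
Let the subspaces $V_r$ represent $g$, and put $\delta=\delta(g)$. The quantity $\dim(U+U')-\dim(U\cap U')$ is a metric on subspaces, for which dimension, sum and intersection are Lipschitz. Write $U\approx U'$ when this distance is $O(\delta)$.

By term 1, there are independent subspaces $E_i\subseteq V_{u_i}$ with $E_i\approx V_{u_i}$. For $r=[1]$ and $r=y$, terms 2 and 3 show that both $g(r)+g(r')$ and $g(r)+g(u_3)$ are within $O(\delta)$ of $g(r,r',u_3)$. So the dimensions of the $E_i$ differ by $O(\delta)$. After shrinking them, we may assume that all three have the same dimension $D$.

Let $r$ be a graph row with partner $u_i$, and put $V'=V_r\cap(E_i\oplus E_3)$. By term 2, we have $V'\approx V_r$, the intersection $V'\cap E_i$ has dimension $O(\delta)$, and the projection of $V'$ to $E_3$ has codimension $O(\delta)$. A complement of $V'\cap E_i$ in $V'$ is the graph of a linear map on that projection. Extend it to $F_r:E_3\to E_i$. Then $V_r\approx\operatorname{graph}F_r$.

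For $r=[1]$ and $r=y$, term 3 shows that $\dim\ker F_r=O(\delta)$. A change of rank $O(\delta)$ therefore makes these two maps invertible. Choose a basis of $E_3$, and carry it to $E_1$ and $E_2$ by $-F_{[1]}$ and $-F_y$. This identifies $E_1\oplus E_2\oplus E_3$ with $\F^{3D}$. For each variable $x$, substitute the matrix of $-F_{[x]}$, acting on row vectors. Then $V_r\approx\langle r\rangle$ for every initial row.

For a meet, put $U=V_{r_1}+V_{r_2}$ and $U'=V_{r_3}+V_{r_4}$. The codimension of $V_r\cap U\cap U'$ in $V_r$ is at most $g(r\mid r_1,r_2)+g(r\mid r_3,r_4)$. Its codimension in $U\cap U'$ is at most
\[
\dim\frac{(U+V_r)\cap(U'+V_r)}{V_r}=I_g(r_1,r_2;r_3,r_4\mid r).
\]
Hence $V_r\approx U\cap U'$. By \eqref{eq:meet} and induction along the list, $V_r\approx\langle r\rangle$ for all rows.
\end{IEEEproof}

Define
\begin{align}\label{eq:Phi0}
\Phi_0(g)=C\,\delta(g)+(b+2)\sum_{\text{relations }p=q}g([p]\mid[q])-g([P]\mid[0]).
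\end{align}
By Proposition \ref{prop:matrix} and \eqref{eq:diff}, the form $\Phi_0-C\delta$ is nonnegative on every $g_\bA$. By Lemma \ref{lem:coord}, it is at least $-O(\delta(g))$ on every representable $g$. We may therefore fix a positive integer $C$, depending only on $b$, such that $\Phi_0$ is a linear rank inequality over every field.

It remains to evaluate $\Phi_0$ on Gaussian functions. For a real matrix $M$ with singular values $\sigma_j$, and for $\lambda\ge1$, put
\[
\rho_\lambda(M)=\tfrac12\log|I+\lambda^2MM^\top|=\tfrac12\sum_j\log(1+\lambda^2\sigma_j^2).
\]
Let $M_\alpha$ be the matrix over $\cR$ whose rows are those indexed by $\alpha$.

\begin{lemma}[Gaussian evaluation]\label{lem:eval}
Let $\bA$ be a real substitution of order $D$ with operator norms at most $\omega\ge2$. Let
\[
K=I+\lambda^2M_\N(\bA)M_\N(\bA)^\top,
\]
with $n$ blocks of size $D$. Then, uniformly in $\lambda\ge1$,
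\[
\delta(g_K)=O(D\log\omega),\qquad
g_K([p]\mid[q])=\rho_\lambda((p-q)(\bA))+O(D\log\omega)
\]
for all rows $[p],[q]$ in the list.
\end{lemma}
\begin{IEEEproof}
We have $g_K(\alpha)=\rho_\lambda(M_\alpha(\bA))$. Call two matrices over $\cR$ \emph{equivalent} if each is obtained from the other by multiplying on the left and right by matrices over $\cR$, not necessarily square.

A fixed matrix over $\cR$ has norm $\omega^{O(1)}$ at $\bA$. So corresponding singular values of two fixed equivalent matrices differ by a factor of at most $\omega^{O(1)}$. There are $O(D)$ nonzero singular values. Hence the two values of $\rho_\lambda$ differ by $O(D\log\omega)$, uniformly in $\lambda$.

Let $\alpha$ be a nonempty set occurring in $\delta$. Its rows generate the same left module as some $\nu(\alpha)\le3$ rows that form a matrix with a right inverse over $\cR$. This is immediate for terms 1--3, and follows from the three properties of the rules for term 4. Thus $M_\alpha$ is equivalent to the identity matrix of order $\nu(\alpha)$. Consequently $g_\bA(\alpha)=\nu(\alpha)D$ and
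\[
g_K(\alpha)=g_\bA(\alpha)\log\lambda+O(D\log\omega).
\]
Since $\delta(g_\bA)=0$, the terms in $\log\lambda$ cancel in $\delta(g_K)$.

For the second assertion, the row $[q]$ is equivalent to $(1)$. By elementary row and column operations, the matrix with rows $[p],[q]$ is equivalent to $\operatorname{diag}(1,p-q)$. Now use the additivity of $\rho_\lambda$ on block diagonal matrices.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gap}(c)]
We first balance $\Phi_0$, in the manner of \cite{Chan}. Put $\beta_i=\Phi_0(-\phi_i)\ge0$ and
\[
\Phi(g)=\Phi_0(g)-\sum_i\beta_i\,g(i\mid\N\setminus i)
=\Phi_0\Big(g+\sum_ig(i\mid\N\setminus i)\,\phi_i\Big).
\]
This form is balanced and has integer coefficients.

Suppose that $V_1,\ldots,V_n$ represent $g$. Replacing $V_i$ by $V_i\cap\sum_{j\ne i}V_j$ changes $g$ to $g+g(i\mid\N\setminus i)\phi_i$, and leaves $g(j\mid\N\setminus j)$ unchanged for $j\ne i$. Doing this for each $i$ shows that the last argument of $\Phi_0$ above is representable over the same field. Thus $\Phi$ is a linear rank inequality over every field.

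Take $\bA$ and $\lambda$ from Lemma \ref{lem:near}, and form $K$ as in Lemma \ref{lem:eval}, with $\omega=b^J$. Then
\[
\rho_\lambda(P)\ge\log\lambda,\qquad\rho_\lambda(RS-X)\le D/2,
\]
and $\rho_\lambda(p-q)=0$ for every other relation. Also $g_K$ is monotone, since it has the form \eqref{eq:forms}. By \eqref{eq:Phi0} and Lemma \ref{lem:eval},
\begin{align}\label{eq:violation}
\Phi(g_K)\le\Phi_0(g_K)\le-2^{b^J-2}+O(DJ).
\end{align}
The order of $K$ is $nD\le2n(bk)^J$.

Given a large $d$, take the largest $J$ with $2n(bk)^J\le d$. Then
\[
b^J\ge\Big(\frac d{2nbk}\Big)^\theta,\qquad\text{where }\theta=\frac{\log b}{\log(b(b+1))},
\]
and the error term in \eqref{eq:violation} is $O(d\log d)$. Hence $\Phi(g_K)\le-2^{\varepsilon d^\theta}$ for all large $d$, where $\varepsilon>0$ depends only on $b$.

Since $\theta\to1/2$ as $b\to\infty$, we can choose $b$ with $\theta>\gamma$. This proves the assertion about $\Phi$, with $n_\gamma$ the length of the list. The assertion about the gap follows from \eqref{eq:loss} and \eqref{eq:mono}, because $\theta$ is strictly larger than $\gamma$. For $b=2$ we have $\theta=\log2/\log6>1/3$, and the list has $160$ rows.
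\end{IEEEproof}

\begin{remark}
Lemma \ref{lem:ci} can be iterated without increasing $d$. So a balanced inequality derived from finitely many common informations is violated by at most $O(d)$, and $\Phi$ has no such derivation. That these derivations are incomplete was shown earlier by Khazaei \cite{Khazaei}.
\end{remark}

\section{Conclusion}

We have shown that the block determinant inequalities holding up to a constant, for each choice of block sizes, are exactly the balanced linear rank inequalities over $\R$. For at most five blocks, the constant can be taken to be $2^{-O(d)}$. With $160$ blocks there is an inequality whose best constant $\kappa(d)$ for matrices of order at most $d$ satisfies
\[
2^{-2^{O(d^2\log d)}}\le\kappa(d)\le2^{-2^{d^{1/3}}}
\]
for all large $d$.

Our results do not decide which of these inequalities hold with constant one. They also leave open the least $n$ for which $\Delta_n(d)$ is not $O(d)$, which lies between $6$ and $160$, and the exact power of $d$ in $\log\Delta_n(d)$ for large $n$.

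\end{document}
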